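\documentclass[11pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=0.8in]{geometry}
\usepackage{enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\mcU}{\mathcal U}
\newcommand{\mcS}{\mathcal S}
\newcommand{\mcY}{\mathcal Y}
\newcommand{\mcM}{\mathcal M}
\newcommand{\mcP}{\mathcal P}
\newcommand{\ett}{\mathbf 1}
\newcommand{\off}{\mathrm{off}}
\newcommand{\Est}{\mathrm{Est}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Complexity Exponent of Optimal Switching Problems with Ramping and Random Start-up Lags}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When $n$ production units ramp up with non-uniform delays, dynamic programming keeps one clock for each unit, and the work needed to reach accuracy $\eps$ contains a factor $\eps^{-n}$. We ask when this factor is unavoidable. Each ramp is allowed to begin after a random lag, with law $\mu$, that is announced when the unit is switched on. For Lipschitz data and a bounded number of start-ups, the best worst-case exponent of a randomized algorithm is shown to be $(1-d(\mu))n+o(n)$, where $d(\mu)$ is a R\'enyi dimension of $\mu$. No deterministic algorithm has an exponent below $n$. For deterministic delays the factor $\eps^{-n}$ is thus necessary. If $\mu$ has a bounded density, however narrow, the randomized exponent is at most $4m+4$ for every $n$, where $m$ is the dimension of the driving diffusion. The constant in front still grows rapidly with $n$. This bound is attained by a control that uses limited feedback between start-ups, and it also holds for exponential lags that are not announced.
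\end{abstract}

\section{Introduction}

An operator runs $n$ production units over a period $[0,T]$ and may at any time switch a unit on or off. Switching off stops production at once. If Unit $i$ is switched on at time $\tau$, nothing happens during a \emph{lag} $L$ with law $\mu_i$. The output then follows a Lipschitz ramp $R_i$, which vanishes on $(-\infty,0]$ and equals the capacity $\bar p_i$ on $[\delta_i,\infty)$. Until the unit is next switched off, its output is therefore
\begin{equation*}
p_i(t)=R_i(t-\tau-L).
\end{equation*}
We call $\tau+L$ the \emph{clock} of the unit. Lags are independent. Unless we say otherwise they are \emph{announced}: the operator learns $L$ immediately after giving the order, as when a plant confirms a synchronization time or a supplier quotes a delivery date.

Let $\xi_t\in\{0,1\}^n$ record which units are on, and let $X$ be an observable diffusion in $\R^m$. Switching Unit $i$ on or off at time $t$ costs $c^0_i(t)$ or $c^1_i(t)$, respectively. The operator seeks a control $u$ that maximizes
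\begin{equation}\label{eq:J}
J(u):=\E\bigg[\int_0^T\psi_{\xi_t}(t,X_t,p(t))dt+h_{\xi_T}(X_T,p(T))-\text{switching costs}\bigg].
\end{equation}
When all lags are zero this is the switching problem with non-uniform delays and ramping of Perninge~\cite{Per16}.

Switching among several modes without delays was studied by Carmona and Ludkovski~\cite{CL} and by Djehiche, Hamad\`ene and Popier~\cite{DHP}, and Gassiat, Kharroubi and Pham~\cite{GKP} gave convergence rates for lattice schemes. Execution delays in impulse control appear in the work of Bar-Ilan and Sulem~\cite{BS}, {\O}ksendal and Sulem~\cite{OS}, Bruder and Pham~\cite{BP} and, recently, Hamad\`ene and Hdhiri~\cite{HH}. Existence of optimal switching controls under random lags is due to Perninge~\cite{Per18}.

In~\cite{Per16} the problem is made Markovian by adding the clocks to the state. To reach accuracy $\eps$ one then tabulates about $1/\eps$ values of each clock, so that every unit adds one to the exponent of the running time. To escape this, Perninge proposed a limited-feedback scheme that leaves the clocks out of the state. It has no error bound, and the loss from ignoring the clocks need not vanish as the grid is refined.

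General results on the complexity of dynamic programming do not close this gap. Chow and Tsitsiklis~\cite{CT} showed that deterministic algorithms pay for every coordinate of the state. Rust~\cite{Rust} showed that randomization avoids this when the whole state has a regular transition density; see also \cite{BG,BKS} for optimal stopping and~\cite{Noise} for recent work on the role of noise in planning. Here there is no such density, because a start-up renews one clock and carries the others along unchanged. Nested multilevel estimators, such as those of Syed and Wang~\cite{SW}, Beck et al.~\cite{BJKK} and \c{S}en, Hu and Kuhn~\cite{SHK}, need no density. Used directly, however, they must branch at each start-up over the $1/\eps$ dates at which it could be ordered.

In this paper we determine what a clock costs. We assume Lipschitz data, lags of at most $T/2$ and at most $K$ start-ups, where $K\ge n$ is arbitrary but fixed. The results are as follows.
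\begin{enumerate}[(i)]
\item If all lags have law $\mu$, the best worst-case exponent of a randomized algorithm is $(1-d(\mu))n+o(n)$ for fixed $m$. Here $d(\mu)\in[0,1]$ is the limit, as $q\downarrow1$, of the lower R\'enyi dimension of order $q$ (Theorem~\ref{thm:main}). Deterministic algorithms have exponent at least $n$, whatever $\mu$ is.
\item If the lags have densities in $L^q$, with $1<q\le\infty$, the exponent is at most $4m+4+1/(q-1)$ for every $n$. This covers both computing the value and running an $\eps$-optimal control (Theorem~\ref{thm:upper}).
\item The bound $4m+4$ also holds for exponential lags that are observed only when they expire (Theorem~\ref{thm:exp}).
\item If the lags are zero, or unannounced and bounded away from zero, an exponent independent of $n$ would give a fixed-parameter algorithm for finding cliques. This is so even for linear ramps and concave quadratic revenue (Proposition~\ref{prop:clique}).
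\end{enumerate}
For bounded data and announced lags of small spread, the limit on start-ups can be removed (Proposition~\ref{prop:nocap}). We stress that the results concern exponents. Our constants grow at least exponentially with $n$ and $K$.

The main step is the upper bound. We tabulate each clock on a short random list, let one list serve all order dates and all states at once, and redraw it at every start-up. The reuse of samples through likelihood ratios comes from \cite{Rust,BG}, the multilevel telescoping from Heinrich~\cite{Hein} and Giles~\cite{Giles}, and its recursive use from \cite{SW,BJKK}. The length of the lists is suggested by channel resolvability~\cite{HV}, applied to the channel $\tau\mapsto\tau+L$. The lower bounds in (i) use the classical hidden-bump argument (see Novak~\cite{Novak}).

\section{Preliminaries}\label{sec:prel}

Let $W$ be an $m$-dimensional Brownian motion with completed filtration $(\mathcal F_t)$, and let
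\begin{equation*}
dX_t=a(t,X_t)dt+\sigma(t,X_t)dW_t,\qquad X_0=x_0.
\end{equation*}
The laws $\mu_i$ are carried by $[0,T/2]$. For some $\Lambda\ge1$ and $\gamma\ge0$ the remaining data satisfy the following conditions.
\begin{itemize}
\item We have $|x_0|\le\Lambda$ and, for $f=a$ and $f=\sigma$,
\begin{equation*}
|f(t,x)|\le\Lambda(1+|x|),\qquad |f(t,x)-f(t',x')|\le\Lambda\big(|x-x'|+(1+|x|)|t-t'|^{1/2}\big).
\end{equation*}
\item The ramps $R_i:\R\to[0,\bar p_i]$ are $\Lambda$-Lipschitz, and $\bar p_i\le\Lambda$.
\item The costs $c^0_i,c^1_i:[0,T]\to[0,\Lambda]$ are $\Lambda$-Lipschitz, and $\min c^0_i+\min c^1_i\ge1/\Lambda$.
\item For $f=\psi_{\mathbf b}$ and $f=h_{\mathbf b}$, with $\mathbf b\in\{0,1\}^n$, and for $p,p'\in\prod_i[0,\bar p_i]$, we have $|f|\le\Lambda(1+|x|)^\gamma$ and
\begin{equation*}
|f(t,x,p)-f(t',x',p')|\le\Lambda(1+|x|+|x'|)^\gamma\big(|t-t'|+|x-x'|+|p-p'|\big).
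\end{equation*}
\end{itemize}

Let $U_0,U_1,\ldots$ be independent uniform random variables, independent of $W$, and put $\mathcal G^j_t:=\mathcal F_t\vee\sigma(U_0,\ldots,U_j)$. A \emph{control} is a sequence $u=(\tau_j,\iota_j)_{j\ge1}$ in which $\tau_1\le\tau_2\le\cdots$ take values in $[0,T]\cup\{\infty\}$, each $\tau_j$ is a $(\mathcal G^{j-1}_t)$-stopping time, and $\iota_j\in\{1,\ldots,n\}$ is $\mathcal G^{j-1}_{\tau_j}$-measurable. Initially all units are off. If $\tau_j\le T$, intervention $j$ changes the mode of Unit $\iota_j$. When it is a start-up, its lag is the $U_j$-quantile of $\mu_{\iota_j}$. The variable $U_0$ lets the operator randomize. For $n\le K\le\infty$, let $\mcU_K$ be the set of controls with at most $K$ start-ups, and let $V_K:=\sup_{u\in\mcU_K}J(u)$. We take $K$ finite except in Section~\ref{sec:nocap}.

\medskip
\noindent\textbf{Problem 1.} Given $\eps\in(0,1)$, compute $V_K$ to within $\eps$.
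\medskip

An algorithm is charged one operation for each arithmetic operation (powers included), comparison, table look-up and random draw, and for each evaluation of a data function, of the $\mu_i$-mass of an interval or of the normal distribution function. Fix $m$, $T$ and $\mu_1,\ldots,\mu_n$. We call $\alpha$ \emph{achievable} if, for each $(\Lambda,\gamma,K)$, some randomized algorithm solves Problem 1 with probability at least $2/3$ in $O(\eps^{-\alpha})$ operations, uniformly over the data. The \emph{complexity exponent} $e$ is the infimum of the achievable $\alpha$.

For an integer $N\ge2$ we use the following notation.
\begin{itemize}
\item $\Delta:=T/N$ and $t_l:=l\Delta$. For $s\in\mathbb Z$, $\pi_i(s):=\mu_i([s\Delta,(s+1)\Delta))$.
\item For $1<q<\infty$, $Q_i:=\big(\sum_s\pi_i(s)^q\big)^{1/(q-1)}$. For $q=\infty$, $Q_i:=\max_s\pi_i(s)$ and $1/(q-1):=0$. Since $\pi_i$ charges at most $N$ points, $1/N\le Q_i\le1$. By Jensen's inequality $Q_i$ is non-decreasing in $q$.
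\item The effective number of clock vectors and its exponents are
\begin{equation*}
\mcM_q(N):=\prod_{i=1}^n(NQ_i),\qquad E_q:=\limsup_{N\to\infty}\frac{\log\mcM_q(N)}{\log N},\qquad E_*:=\inf_{q>1}E_q.
\end{equation*}
\item The lower R\'enyi dimension of order $q$ is $D_q(\mu_i):=\liminf_{N\to\infty}\log(1/Q_i)/\log N$, and $d(\mu_i):=\sup_{q>1}D_q(\mu_i)$.
\item $C$ and $c$ are positive constants that may change from line to line. They may depend on $n,m,T,\Lambda,\gamma,q$ and on a parameter $\kappa>0$, but not on $N$ or $K$.
\end{itemize}
If every $\mu_i$ has a density in $L^q$, H\"older's inequality shows that $\mcM_q(N)$ is bounded in $N$, so $E_q=0$. If all lags are zero, then $\mcM_q(N)=N^n$.

\section{Discretization by state space augmentation}

Fix $\kappa>0$. Let $\Pi_\eta$ round each coordinate of a vector towards zero to a point of $\eta\mathbb Z\cap[-N^\kappa,N^\kappa]$. With $\Delta':=T/N^2$ and $Z_j:=(W_{(j+1)\Delta'}-W_{j\Delta'})/\sqrt{\Delta'}$, define
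\begin{equation}\label{eq:chain}
Y_0:=\Pi_{N^{-3}}x_0,\qquad Y_{j+1}:=\Pi_{N^{-3}}\Big(Y_j+a(j\Delta',Y_j)\Delta'+\sigma(j\Delta',Y_j)\sqrt{\Delta'}\,\Pi_{1/N}Z_j\Big).
\end{equation}
This Markov chain makes $N^2$ steps in a set $\mcY$ of at most $(3N^{3+\kappa})^m$ points, and each point has at most $(3N^{1+\kappa})^m$ successors. One backward pass of conditional expectations through the chain therefore takes at most
\begin{equation*}
S_N:=CN^{4m+2+2m\kappa}\log N
\end{equation*}
operations. We have not tried to optimize this lattice.

A \emph{grid control} intervenes only at the dates $t_l$. For such a control, let $J^N(u)$ be obtained from \eqref{eq:J} by replacing $X_t$ with $Y_{\lfloor t/\Delta'\rfloor}$, rounding the argument $t$ of $\psi$ and $p$ down to a multiple of $\Delta'$, and rounding each lag down to a multiple of $\Delta$. Let $V^N_K$ be the supremum of $J^N$ over the grid controls in $\mcU_K$.

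\begin{prop}\label{prop:disc}
For $u\in\mcU_K$, let $\bar u$ postpone each intervention to the first grid date at or after it. Then
\begin{equation*}
|J(u)-J(\bar u)|\le CK/N\qquad\text{and}\qquad|J(\bar u)-J^N(\bar u)|\le C/N.
\end{equation*}
In particular, $|V_K-V^N_K|\le CK/N$.
\end{prop}

\begin{proof}
The control $\bar u$ belongs to $\mcU_K$ and draws the same lags as $u$. There are at most $2K$ interventions, so the switching costs differ by at most $2K\Lambda\Delta$. At time $T$, and outside a set of times of measure at most $2K\Delta$, the two controls have made the same interventions. At such times their modes agree and their clocks differ by at most $\Delta$. Since $\sup_t|X_t|$ has moments of all orders, the first inequality follows.

We have $|\Pi_\eta x|\le|x|$, and $\Pi_{1/N}Z_j$ is symmetric. As for the Euler scheme, all moments of $Y_j$ and of the argument of $\Pi_{N^{-3}}$ in \eqref{eq:chain} are therefore bounded uniformly in $j$ and $N$. Moreover,
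\begin{equation*}
|\Pi_\eta x-x|\le\sqrt m\,\eta+|x|\ett_{[|x|>N^\kappa]}.
\end{equation*}
Hence the inner and outer roundings in \eqref{eq:chain} have $L^2$-errors at most $C/N$ and $C/N^3$. The mean square distance $e_j$ between $Y_j$ and the Euler scheme with step $\Delta'$ thus satisfies $e_0\le CN^{-6}$ and
\begin{equation*}
e_{j+1}\le(1+C\Delta')e_j+C\Delta'N^{-2}+C(1+1/\Delta')N^{-6}\le(1+C\Delta')e_j+C\Delta'N^{-2}.
\end{equation*}
This gives $e_j\le CN^{-2}$. Under our assumptions the Euler scheme has mean square error at most $C\Delta'$, uniformly in time (see Theorem 10.2.2 of \cite{KP} and its proof). Consequently $\sup_t\E|X_t-Y_{\lfloor t/\Delta'\rfloor}|^2\le CN^{-2}$. In $J(\bar u)$ and $J^N(\bar u)$ the modes and switching costs agree, and the outputs differ by at most $C/N$. The second inequality now follows from the Cauchy--Schwarz inequality.
\end{proof}

In the discrete problem a clock has the form $s\Delta$ with $s\in\mcS:=\{0,\ldots,2N-1\}$. We describe the units by a vector $z\in(\mcS\cup\{\off\})^n$, and write $z^{i,s}$ for $z$ with its $i$th coordinate replaced by $s$. Let $v_k(l,y,z)$ be the optimal reward from date $t_l$ onwards when $Y_{lN}=y$ and $k$ start-ups remain.

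For $l<N$, let $\mcP v(l,y,z)$ be the expected discretized revenue over $[t_l,t_{l+1})$ with $z$ held fixed, plus $\E[v(l+1,Y_{(l+1)N},z)\mid Y_{lN}=y]$. For $l=N$, let it be the terminal reward. Given everything the operator has seen, $Y$ moves according to its transition law and a new rounded lag of Unit $i$ has law $\pi_i$. Backward induction in this finite Markov decision problem gives $V_K^N=v_K(0,Y_0,(\off,\ldots,\off))$ and
\begin{align}
v_k(l,y,z)&=\max\Big\{\mcP v_k(l,y,z),\ \max_{i:z_i\ne\off}\big[v_k(l,y,z^{i,\off})-c^1_i(t_l)\big],\ \max_{i:z_i=\off}\big[g_k(i,l,y,z)-c^0_i(t_l)\big]\Big\},\label{eq:bell}\\
g_k(i,l,y,z)&=\sum_{s\in\mcS}\pi_i(s-l)\,v_{k-1}(l,y,z^{i,s}).\label{eq:g}
\end{align}
The third term of \eqref{eq:bell} is absent when $k=0$. Costs are non-negative and doing nothing is allowed, so
\begin{equation*}
|v_k|,\,|g_k|\le B:=\Lambda(T+1)(1+\sqrt m\,N^\kappa)^\gamma.
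\end{equation*}
Solving these equations on the whole state space takes about $K(2N+1)^nS_N$ operations.

\section{Limited feedback with sampled clocks}

Fix $q\in(1,\infty]$, and put $\beta:=2+1/(q-1)$ and $M_i:=\lceil2NQ_i\rceil$. A \emph{menu} $A=(A_1,\ldots,A_n)$ consists of lists $A_i$ of $M_i$ elements of $\mcS$, with repetitions allowed. Let $Z(A)$ be the set of $z$ such that each $z_i$ is $\off$ or occurs in $A_i$. Since $NQ_i\ge1$, we have $|Z(A)|\le4^n\mcM_q(N)$. Arrays on a menu are indexed by all $l$ and $y$ and by $z\in Z(A)$, and $\|\cdot\|$ denotes their maximum norm.

Neither waiting nor switching off leads out of $Z(A)$. Given any array $\hat g$ in place of $g_k$, we can therefore solve \eqref{eq:bell} on the menu alone. We go backwards in $l$ and, for each $l$, upwards in the number of units that are on. We call this a \emph{sweep} and denote the result by $\Phi_A(\hat g)$. A sweep takes at most $C\mcM_q(N)S_N$ operations. By induction in the same order,
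\begin{equation}\label{eq:stable}
\Phi_A(g_k)=v_k\qquad\text{and}\qquad\|\Phi_A(\hat g)-v_k\|\le\|\hat g-g_k\|.
\end{equation}
When the lags have densities in $L^q$, a sweep costs a constant multiple of solving the problem without delays. It remains to estimate $g_k$, which involves clocks outside the menu.

\subsection{The estimator}

Put $\eta_r:=B2^{-r}$. We define a randomized procedure $\Est(k,A,r)$ that estimates $v_k$ on the menu $A$ with accuracy $\eta_r$. Every call uses fresh random numbers. If $r=0$ it returns zero. If $r\ge1$ and $k=0$ it computes $v_0$ by one sweep. If $k,r\ge1$, then for $j=1,\ldots,r+4$ we set
\begin{equation*}
\lambda_j:=48(r+4)2^{r-j},\qquad\theta_j:=\lambda_j^{1/(q-1)},\qquad\pi_{i,j}(s):=\pi_i(s)\ett_{[\pi_i(s)\le\theta_jQ_i]}.
\end{equation*}
Note that $\lambda_j\ge1$ and $\theta_j\ge1$.

A \emph{sample of level $j$} for Unit $i$ is produced as follows. Draw $s_1,\ldots,s_{M_i}$ independently and uniformly from $\mcS$. Let $A'$ be the menu $A$ with $A_i$ replaced by this list, and compute $D:=\Est(k-1,A',j)-\Est(k-1,A',j-1)$. The sample is the array
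\begin{equation}\label{eq:sample}
\frac{2N}{M_i}\sum_{\nu=1}^{M_i}\pi_{i,j}(s_\nu-l)\,D(l,y,z^{i,s_\nu}),\qquad 0\le l\le N,\quad y\in\mcY,\quad z\in Z(A)\text{ with }z_i=\off.
\end{equation}
The same two recursive calls thus serve all entries. The procedure then takes three steps.
\begin{enumerate}[1.]
\item For each $i$ and $j$, average $\lceil\lambda_j^\beta\rceil$ independent samples of level $j$. Add the averages over $j$, and call the resulting array $\tilde g(i,l,y,z)$.
\item Repeat Step 1 independently $I_r$ times. Here $I_r$ is the smallest odd integer above $8\log(6\cdot4^rd_N)$, where $d_N:=n(N+1)|\mcY|(2N+1)^n$ bounds the number of entries. Take the median of each entry and truncate it to $[-B,B]$. Call the result $\hat g$.
\item Return $\Phi_A(\hat g)$.
\end{enumerate}

\begin{prop}\label{prop:est}
For all $k,r\ge0$ and every menu $A$ we have:
\begin{enumerate}[a)]
\item $\E\|\Est(k,A,r)-v_k\|^2\le\eta_r^2$. If $k,r\ge1$, then also $\E\|\hat g-g_k\|^2\le\eta_r^2$.
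\item The call takes at most $C\big(C(r+k+\log N)\big)^{(\beta+2)k}\,2^{\beta r}\mcM_q(N)S_N$ operations.
\end{enumerate}
\end{prop}

\begin{proof}
Part a) is clear when $k=0$ or $r=0$. Let $k,r\ge1$, and assume a) for $k-1$, all menus and all accuracies. In a sample of level $j$ we then have
\begin{equation}\label{eq:D}
\E\big[\|D\|^2\mid A'\big]\le(\eta_j+\eta_{j-1})^2=9\eta_j^2.
\end{equation}
Fix an entry $(i,l,y,z)$, and note that $\eta_j/\lambda_j=\eta_r/(48(r+4))$.

\smallskip
\noindent\emph{(i) Bias.} With $A'$ drawn as above, let
\begin{equation*}
F_j:=\frac{2N}{M_i}\sum_{\nu=1}^{M_i}\pi_i(s_\nu-l)\,\Est(k-1,A',j)(l,y,z^{i,s_\nu}).
\end{equation*}
The weights in this sum are non-negative functions of $A'$, and their total has mean one. If the estimate were replaced by $v_{k-1}$, the mean of the sum would be $g_k$, by \eqref{eq:g}. Conditioning on $A'$ gives $|\E F_{r+4}-g_k|\le\eta_{r+4}=\eta_r/16$. Also $F_0=0$.

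For $q=\infty$ we have $\pi_{i,j}=\pi_i$. For $q<\infty$ the mass removed by the truncation is
\begin{equation*}
\sum_s\big(\pi_i(s)-\pi_{i,j}(s)\big)\le\sum_s\frac{\pi_i(s)^q}{(\theta_jQ_i)^{q-1}}=\frac1{\lambda_j}.
\end{equation*}
By \eqref{eq:D}, the mean of \eqref{eq:sample} therefore differs from $\E F_j-\E F_{j-1}$ by at most $3\eta_j/\lambda_j$. Summing over $j$ we obtain
\begin{equation*}
|\E\tilde g-g_k|\le\frac{\eta_r}{16}+\sum_{j=1}^{r+4}\frac{3\eta_j}{\lambda_j}=\frac{\eta_r}8.
\end{equation*}

\noindent\emph{(ii) Variance.} The total weight $\omega:=(2N/M_i)\sum_\nu\pi_{i,j}(s_\nu-l)$ in \eqref{eq:sample} has mean at most one. Its terms are independent, so
\begin{equation*}
\operatorname{Var}\omega\le\frac{2N}{M_i}\sum_s\pi_{i,j}(s)^2\le\frac{2N}{M_i}\theta_jQ_i\le\theta_j.
\end{equation*}
Thus $\E\omega^2\le2\theta_j$, and by \eqref{eq:D} the second moment of \eqref{eq:sample} is at most $18\theta_j\eta_j^2$. Since $\lambda_j^\beta=\theta_j\lambda_j^2$,
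\begin{equation*}
\operatorname{Var}\tilde g\le\sum_{j=1}^{r+4}\frac{18\eta_j^2}{\lambda_j^2}\le\frac{\eta_r^2}{128}.
\end{equation*}

\noindent\emph{(iii) All entries at once.} By (i) and (ii), each entry satisfies $\E|\tilde g-g_k|^2\le\eta_r^2/16$. It therefore errs by more than $\eta_r/2$ with probability at most $1/4$. By Hoeffding's inequality, its median does so with probability at most $\exp(-I_r/8)$. Truncation to $[-B,B]$ cannot increase the error. A union bound gives
\begin{equation*}
\E\|\hat g-g_k\|^2\le\eta_r^2/4+4B^2d_N\exp(-I_r/8)\le\eta_r^2.
\end{equation*}
Together with \eqref{eq:stable} this proves a).

\smallskip
\noindent\emph{(iv) Work.} Measure work in units of $C\mcM_q(N)S_N$. One unit pays for a sweep, or for forming one array \eqref{eq:sample} together with its share of the averages and medians. The work $w_k(r)$ of a call satisfies $w_0(r)\le1$, $w_k(0)\le1$ and
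\begin{equation*}
w_k(r)\le1+nI_r\sum_{j=1}^{r+4}2\lambda_j^\beta\big(1+w_{k-1}(j)+w_{k-1}(j-1)\big).
\end{equation*}
Fix $r_*\ge4$ and put $H:=7nI_{r_*}r_*(48r_*)^\beta$. We claim that $w_k(r)\le H^k2^{\beta r}$ whenever $r+4k\le r_*$. The recursive calls inherit this restriction. By induction the last bracket is at most $3H^{k-1}2^{\beta j}$, while $\lambda_j^\beta\le(48r_*)^\beta2^{\beta(r-j)}$. Each term of the sum is thus at most $6(48r_*)^\beta H^{k-1}2^{\beta r}$, and the claim follows. Since $H\le C(r_*+\log N)^{\beta+2}$, part b) follows on taking $r_*=r+4k$ for $k\ge1$.
\end{proof}

\subsection{The control}

Let $r$ be the smallest integer with $\eta_r\le1/N$. We define a grid control $\hat u$ as follows. At time zero, and again each time a lag has been announced, the operator chooses a menu $A$ with the current $z$ in $Z(A)$. She calls $\Est(k,A,r)$, where $k$ is the number of start-ups left. Up to and including her next start-up, she takes the actions that attain the maximum in the final sweep of this call. No clock is set during that period, so her rule is a feedback of time, $Y$ and the operating mode alone.

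\begin{thm}\label{thm:upper}
Let the assumptions of Section~\ref{sec:prel} hold, and let $1<q\le\infty$ and $\kappa>0$. For all $N\ge2$ and all finite $K\ge n$, there is a randomized algorithm that produces an estimate $\hat V$ and runs a control $\hat u\in\mcU_K$ with
\begin{equation*}
\big(\E|\hat V-V_K|^2\big)^{1/2}\le CK/N\qquad\text{and}\qquad J(\hat u)\ge V_K-CK/N.
\end{equation*}
The total number of operations is at most
\begin{equation}\label{eq:work}
\big(C(K+\log N)\big)^{CK}\,N^{4m+4+\frac1{q-1}+\kappa}\,\mcM_q(N).
\end{equation}
\end{thm}

\begin{proof}
Let $\hat V$ be the entry of the first call at the initial state. Its error is bounded by Propositions~\ref{prop:disc} and~\ref{prop:est}.

The random numbers of all calls can be generated from $U_0$, so $\hat u\in\mcU_K$. Let $\ell_k$ be the largest expected loss, relative to $v_k$, of starting $\hat u$ afresh from a state of the discrete problem with $k$ start-ups left. Then $\ell_0=0$. For $k\ge1$, condition on the array $\hat g$ of the current call. The rule that is followed would earn $\Phi_A(\hat g)\ge v_k-\|\hat g-g_k\|$ if the next start-up were rewarded by $\hat g$. What it actually earns after that start-up is, in expectation, at least $g_k-\ell_{k-1}\ge\hat g-\|\hat g-g_k\|-\ell_{k-1}$. Hence
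\begin{equation*}
\ell_k\le\ell_{k-1}+2\eta_r,
\end{equation*}
and $J^N(\hat u)\ge V^N_K-2K/N$. Proposition~\ref{prop:disc} transfers this bound to $J$.

There are at most $K+1$ calls, and $2^r\le2BN\le CN^{1+\gamma\kappa}$. Proposition~\ref{prop:est} b) then gives \eqref{eq:work} with $(2m+\beta\gamma)\kappa$ in place of $\kappa$. As $\kappa$ was arbitrary, the theorem follows.
\end{proof}

\subsection{Exponential lags that are not announced}

In this subsection only, we change the model for the lags. Let $P_1,\ldots,P_n$ be independent Poisson processes with rates at most $\Lambda$, independent of $(W,U_0)$. When Unit $i$ is switched on, its clock is the time of the next jump of $P_i$. Controls are adapted to the filtration generated by $W$, $U_0$ and the $P_i$. Lags are then exponential, and the operator learns them only when they expire.

\begin{thm}\label{thm:exp}
In this model the conclusions of Theorem~\ref{thm:upper} hold with \eqref{eq:work} replaced by $\big(C(K+\log N)\big)^{CK}N^{4m+4+\kappa}$.
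\end{thm}

\begin{proof}
\emph{(i) Discretization.} Postponing a start-up to the grid changes its clock only if the unit's Poisson process jumps in between. Given $W$, this happens for some start-up with probability at most $K\Lambda\Delta$. To define $J^N$, round jump times up to the grid, and erase all jumps in any step $(t_l,t_{l+1}]$ in which two different processes jump. An erasure occurs with probability at most $C/N$, independently of $W$. Outside these two events the proof of Proposition~\ref{prop:disc} applies, so its conclusions remain valid. In each step of the discrete problem, independently of the past, at most one process jumps, and $P_i$ does so with a probability $\varpi_i\le\Lambda\Delta$.

Let a coordinate of $z$ also take the value ``waiting'', meaning that the unit is on and its lag has not expired. Include in $z$ the number of start-ups left. The \emph{depth} of $z$ is this number plus the number of waiting units. Interventions do not increase the depth, and the expiry of a lag lowers it by one. Let $v$ be the value function and let $v_k$ be its restriction to depths at most $k$. We enlarge $Z(A)$ accordingly, which multiplies its size by at most $CK$.

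\smallskip
\noindent\emph{(ii) The sweep.} Let $\varpi(z)$ be the sum of $\varpi_i$ over the waiting units. For a waiting Unit $i$, put
\begin{equation}\label{eq:gexp}
g(i,l,y,z):=\sum_{s=l+1}^N\varpi_i(1-\varpi(z))^{s-l-1}\,\E\big[v(s,Y_{sN},z^{i,s})\mid Y_{lN}=y\big],
\end{equation}
and let $G$ be the sum of these over the waiting units. Write $\E_l$ for expectation given $Y_{lN}=y$, and suppress the argument $y$. Then $G(N,z)=0$ and, for $l<N$,
\begin{equation*}
G(l,z)=\sum_{i\text{ waiting}}\varpi_i\E_lv(l+1,z^{i,l+1})+(1-\varpi(z))\E_lG(l+1,z).
\end{equation*}
Subtracting this from the Bellman equation, we find that $w:=v-G$ solves
\begin{equation}\label{eq:w}
w(l,z)=\max\Big\{\Psi(l,z)+(1-\varpi(z))\E_lw(l+1,z),\ \max_{z'}\big[w(l,z')+G(l,z')-G(l,z)-c_{z,z'}(t_l)\big]\Big\}.
\end{equation}
Here $\Psi$ is the expected revenue of the step, $z'$ ranges over the results of one intervention, and $c_{z,z'}$ is its cost. For $l=N$ the first term is the terminal reward.

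Equation \eqref{eq:w} belongs to a problem that ends at the first expiry, and in which each intervention earns the extra amount $G(l,z')-G(l,z)$. This problem stays in $Z(A)$ and allows at most $2K+n$ interventions. Given $\hat g$, a sweep now forms $\hat G$, solves \eqref{eq:w} with $\hat G$ in place of $G$, and adds $\hat G$ to the solution. Thus \eqref{eq:stable} holds with an extra factor $\Lambda_1:=n(4K+2n+1)$ on the right.

The same subtraction applies to any fixed feedback rule. Its expected reward up to the first expiry, plus the value $v$ at that time, equals $G$ at the starting point plus its reward in the problem \eqref{eq:w}. The rule found by the sweep therefore loses at most $2\Lambda_1\|\hat g-g\|$ up to the first expiry.

\smallskip
\noindent\emph{(iii) Estimation.} At depth at most $k$, formula \eqref{eq:gexp} has the form used in Proposition~\ref{prop:est}. It is a sum over $s$ with non-negative weights of total mass at most one, each at most $\Lambda\Delta$. The term with index $s$ is an average of entries of $v_{k-1}$ whose $i$th clock is $s$ and whose other clocks are in the menu. Take $q=\infty$, $Q_i:=\Lambda\Delta$ and $M_i:=\lceil2\Lambda T\rceil$. In \eqref{eq:sample} use the weights of \eqref{eq:gexp}, and replace $D(l,y,z^{i,s})$ by $\E[D(s,Y_{sN},z^{i,s})\mid Y_{lN}=y]$. The latter is bounded by $\|D\|$ and is computed by one backward pass for each $(s,z)$. Parts (i)--(iii) of that proof then apply to $\hat g$ unchanged.

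To compensate for $\Lambda_1$, perform Steps 1 and 2 with $r+\lceil\log_2\Lambda_1\rceil$ in place of $r$. In part (iv) this raises $r_*$ by at most $K\lceil\log_2\Lambda_1\rceil$ and multiplies $H$ by at most $4\Lambda_1^2$. Hence $H\le(C(K+\log N))^C$. The operator makes a new call at each expiry, and the proof ends as for Theorem~\ref{thm:upper}.
\end{proof}

\subsection{An unlimited number of start-ups}\label{sec:nocap}

We return to announced lags. Without a limit on start-ups, the operator may cancel and reorder merely to draw a new lag. The next result applies when this does not pay.

\begin{prop}\label{prop:nocap}
Assume in addition that $\gamma=0$, that $|a|,|\sigma|\le\Lambda$, and that each $\mu_i$ is carried by an interval of length $\rho<1/(2\Lambda^3(T+1))$. Then $0\le V_\infty-V_K\le C\exp(-cK^2)$, with constants that may also depend on $\rho$. Consequently the value $V_\infty$, and a control for it, are obtained with error at most $C\sqrt{\log N}/N$ in at most $CN^{4m+4+1/(q-1)+\kappa}\mcM_q(N)$ operations.
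\end{prop}

\begin{proof}
\emph{(i) Reduction.} If a control ceases to intervene just before its $(K+1)$th start-up, it loses at most $2\Lambda(T+1)$ times the probability of that start-up. A control with $J(u)>-\infty$ has finitely many start-ups almost surely. Hence $V_\infty=\lim_{K'\to\infty}V_{K'}$. By Proposition~\ref{prop:disc}, $V_{K'}$ is the limit as $N\to\infty$ of the maximum of $J$ over grid controls in $\mcU_{K'}$. Backward induction provides a maximizer $u^*$. It suffices to show that $u^*$ has more than $K$ start-ups with probability at most $C\exp(-cK^2)$, uniformly in $K'$ and $N$.

\smallskip
\noindent\emph{(ii) Regularity.} Let $w_k(t,x,z)$ be the value of this grid problem at a grid date $t$, with $X_t=x$, clocks $z\in(\R\cup\{\off\})^n$ and $k$ start-ups left. It is non-decreasing in $k$. Put $\Lambda_0:=\Lambda^2(T+1)$. If the same units are on in $z$ and $z'$, then
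\begin{equation}\label{eq:reg}
|w_k(t,x,z)-w_k(t',x',z')|\le C\big(|x-x'|+|t-t'|^{1/2}\big)+\Lambda_0\sum_{i:z_i\ne\off}|z_i-z_i'|.
\end{equation}
The dependence on $x$ and $z$ follows by using the same control from both states. For $t<t'$, doing nothing before $t'$ gives $w_k(t,x,z)\ge\E[w_k(t',X_{t'},z)\mid X_t=x]-\Lambda(t'-t)$. Conversely, an optimal control makes at most $C$ interventions in expectation, because revenue is bounded and each on--off cycle costs at least $1/\Lambda$. Postponing to $t'$ those made before $t'$ therefore loses at most $C(t'-t)$. This gives the reverse inequality up to $C(t'-t)$, and \eqref{eq:reg} follows.

\smallskip
\noindent\emph{(iii) Few interventions in a window.} Extend $X$ as a constant after $T$. For $\eta\in(0,1)$, let $T_0:=0$ and
\begin{equation*}
T_{j+1}:=(T_j+\eta)\wedge\inf\{t>T_j:|X_t-X_{T_j}|\ge\eta\}.
\end{equation*}
Suppose that $3^n$ consecutive interventions of $u^*$ fall in one window $[T_j,T_{j+1})$. In each of the $3^n+1$ states before, between and after them, give every unit one of three labels: off, on since before these interventions, or on through one of them. Two of the states have the same labels. Between these two, Unit $i$ is switched on $k_i$ times and off $k_i$ times, with $1\le\sum_ik_i\le3^n$. If it is on in both, its two clocks differ by at most $k_i(\rho+\eta)$.

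At an optimal intervention, the value before equals the expected value after, minus the cost. By \eqref{eq:reg}, the value realized after a start-up is within $\Lambda_0\rho$ of its expectation, and the value changes by at most $C\sqrt\eta$ from one intervention to the next. From the first of the two states to the second, the value thus increases by at least
\begin{equation*}
\sum_ik_i\,(1/\Lambda-\Lambda_0\rho)-C\sqrt\eta.
\end{equation*}
On the other hand, \eqref{eq:reg} and monotonicity in $k$ bound this increase by $\Lambda_0\rho\sum_ik_i+C\sqrt\eta$. Hence $0<1/\Lambda-2\Lambda_0\rho\le C\sqrt\eta$. Fix $\eta$ so small that this is false. Every window then contains fewer than $3^n$ interventions.

\smallskip
\noindent\emph{(iv) Few windows.} Since $a$ and $\sigma$ are bounded, the exponential martingale inequality gives $\Prob[T_{j+1}-T_j\le t\mid\mathcal F_{T_j}]\le C\exp(-c/t)$ for all $t>0$. Taking $t=\lambda^{-1/2}$, we get
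\begin{equation*}
\E\big[\exp(-\lambda(T_{j+1}-T_j))\mid\mathcal F_{T_j}\big]\le C\exp(-c\sqrt\lambda),
\end{equation*}
and therefore $\Prob[T_j\le T]\le C^j\exp(\lambda T-cj\sqrt\lambda)$. Now take $\sqrt\lambda=cj/(2T)$ and $j=\lfloor K/3^n\rfloor$. This gives the bound required in (i).

For the last assertion, apply Theorem~\ref{thm:upper} with $\kappa/2$ and with $K$ a sufficiently large multiple of $\sqrt{\log N}$. The first factor of \eqref{eq:work} is then $N^{o(1)}$.
\end{proof}

\section{Lower bounds}

\subsection{Announced lags}

Consider the instances with $x_0=0$, $a=\sigma=0$, $\psi_{\mathbf b}=0$, $R_i(t)=t^+\wedge T$, $c^0_i=0$, $c^1_i=1$ and $h_{\mathbf b}(x,p)=h(p)$, where $h:[0,T]^n\to[0,T]$ is $1$-Lipschitz. They satisfy our assumptions with $\Lambda=1\vee T$ and $\gamma=0$. If $h=0$, then $V_K=0$. Starting each Unit $i$ once, at a time $\vartheta_i\in[0,T/2]$, is free and gives $p_i(T)=T-\vartheta_i-L_i$, where $L_i$ is its lag.

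\begin{prop}\label{prop:lower}
For these instances we have:
\begin{enumerate}[a)]
\item Let $G_1,\ldots,G_n$ be finite sets of integers and let $0<\eps\le\frac\Delta3\prod_i\pi_i(G_i)$. A randomized algorithm that solves Problem 1 with probability at least $2/3$ needs, in the worst case, at least $\frac13\prod_i\frac N{6|G_i|}$ evaluations of $h$.
\item For any laws $\mu_i$ and $\eps\le T/5$, a deterministic algorithm needs at least $\frac12(T/(20\eps))^n$ evaluations of $h$.
\end{enumerate}
\end{prop}

\begin{proof}
a) Let $\bar G_i:=\bigcup_{s\in G_i}[s\Delta,(s+1)\Delta)$. For $\vartheta\in[0,T/2]^n$ put
\begin{equation*}
h^\vartheta(p):=\Big(\Delta-\max_i\operatorname{dist}(T-\vartheta_i-p_i,\bar G_i)\Big)^+.
\end{equation*}
Starting the units at the times $\vartheta_i$ earns $\Delta$ whenever $L_i\in\bar G_i$ for all $i$. The instance $h^\vartheta$ therefore has value at least $3\eps$. Run the algorithm on $h=0$ and on $h^\vartheta$ with the same random numbers. The outputs must differ with probability at least $1/3$. They can differ only if the run on $h=0$ evaluates a point where $h^\vartheta>0$. Now let $\vartheta$ be uniformly distributed. For a fixed $p$, the condition $h^\vartheta(p)>0$ confines each $\vartheta_i$ to a set of measure at most $3\Delta|G_i|$, so it has probability at most $\prod_i(6|G_i|/N)$. A union bound over the evaluations proves a).

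b) Suppose that on $h=0$ the algorithm evaluates a set $P$ of fewer points than claimed. It gives the same output on $h(p):=\min\{5\eps,\operatorname{dist}(p,P)\}$, with distance in the maximum norm. If the start times are uniform on $[0,T/2]^n$, then $p(T)$ has a density bounded by $(2/T)^n$. It lies within $5\eps$ of $P$ with probability at most $|P|(20\eps/T)^n\le1/2$. The second instance thus has value at least $5\eps/2$, and the output is wrong for one of the two.
\end{proof}

\begin{thm}\label{thm:main}
Under the assumptions of Section~\ref{sec:prel}, for every $q\in(1,\infty]$,
\begin{equation*}
E_*\le e\le E_q+4m+4+\frac1{q-1}.
\end{equation*}
If all lags have the same law $\mu$, this reads
\begin{equation*}
n\big(1-d(\mu)\big)\le e\le n\big(1-D_q(\mu)\big)+4m+4+\frac1{q-1},
\end{equation*}
and $e/n\to1-d(\mu)$ as $n\to\infty$ with $m$ fixed. The corresponding exponent for deterministic algorithms is at least $n$, whatever the laws are.
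\end{thm}

\begin{proof}
The upper bound follows from Theorem~\ref{thm:upper} and Chebyshev's inequality, with $N$ a constant multiple of $K/\eps$. The last assertion is Proposition~\ref{prop:lower} b).

For the lower bound, let $1<q<\infty$ and $G_i:=\{s:\pi_i(s)\ge2^{-1/(q-1)}Q_i\}$. Then $|G_i|\le2^{1/(q-1)}/Q_i$. The points outside $G_i$ contribute at most $Q_i^{q-1}/2$ to the sum $\sum_s\pi_i(s)^q=Q_i^{q-1}$. Hence
\begin{equation*}
\pi_i(G_i)\ge\sum_{s\in G_i}\pi_i(s)^q\ge\tfrac12Q_i^{q-1}\ge\tfrac12N^{-(q-1)}.
\end{equation*}
By Proposition~\ref{prop:lower} a), accuracy $cN^{-1-n(q-1)}$ requires at least $c\mcM_q(N)$ operations. Every achievable $\alpha$ therefore satisfies $\alpha(1+n(q-1))\ge E_q\ge E_*$. Letting $q\downarrow1$ gives $e\ge E_*$.

For a common law, $E_q=n(1-D_q(\mu))$ and $E_*=n(1-d(\mu))$. To obtain the limit, divide by $n$, let $n\to\infty$, and then let $q\downarrow1$.
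\end{proof}

\subsection{Quadratic revenue}

The preceding instances hide information in a function of $n$ variables. The next result concerns explicitly given quadratic revenue, the case implemented in~\cite{Per16}. It also shows that announcement cannot simply be omitted from Theorem~\ref{thm:upper}. The proof encodes edges by a Sidon set, a standard device in parameterized complexity.

\begin{prop}\label{prop:clique}
Suppose that all lags are zero, or that they have a common law on $[\rho_0,T/2]$, with $\rho_0>0$, and the operator learns nothing about a lag before it expires. Consider instances with no diffusion, linear ramps, $\psi_{\mathbf b}=0$ and concave quadratic $h_{\mathbf b}$. If some $\alpha$ is achievable on these instances for all $n$, then the existence of a $k$-clique in a graph with $\nu$ vertices can be decided with probability at least $2/3$ in $f(k)\nu^{6\alpha+2}$ operations, for some function $f$.
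\end{prop}

The clique problem is W[1]-complete, and is not believed to admit algorithms of this kind (see~\cite{Cygan}).

\begin{proof}
For zero lags put $\rho_0:=T/2$. Let $k\ge3$, and let the graph have vertices $1,\ldots,\nu$ and at least one edge. Put $a_v:=v+(2\nu+1)v^2\le4\nu^3$. The sum $a_v+a_{v'}$ determines $v+v'$ and $v^2+v'^2$, and hence the pair $\{v,v'\}$. Let $\eta:=\rho_0/(16\nu^3)$.

We use $n=k(k+1)/2$ units with the ramp $t^+\wedge T$. For each $i\le k$ there is a Unit $i$, whose \emph{permitted times} are the numbers $\eta a_v$. For each $i<j\le k$ there is a Unit $ij$, whose permitted times are the numbers $\eta(a_v+a_{v'})$ with $vv'$ an edge. All permitted times lie in $[0,\rho_0/2]$. For every unit $\iota$ write $x_\iota:=T-\E L-p_\iota$, and let
\begin{equation*}
F(p):=-\sum_{i<j}(x_i+x_j-x_{ij})^2.
\end{equation*}
Let $\Gamma\ge1$ bound both $|F|$ and its $\ell^1$-Lipschitz constant on $[0,T]^n$. Set $h_{\mathbf b}:=F+\Gamma\sum_\iota b_\iota$ and $c^1_\iota:=\Gamma$. Let $c^0_\iota(t)$ be $\Gamma(1+2/\rho_0)$ times the distance from $t$ to the permitted times of the unit. Our assumptions hold with a $\Lambda$ that does not depend on the graph. For fixed $k$, the data are evaluated in $O(\nu^2)$ operations.

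Starting each unit once, at a permitted time, earns at least $(n-1)\Gamma$. Take any control and condition on its randomization. Its interventions before $\rho_0$ are then deterministic. If they are not exactly one start-up of each unit, then some unit is switched off, is started at cost at least $\Gamma$, or is never started. The reward is then at most $(n-1)\Gamma$. In the remaining case, further interventions cost at least $\Gamma$ and cannot help. Moving each start to the nearest permitted time does not lower the reward either. Therefore
\begin{equation*}
V_K=n\Gamma-3\binom k2\operatorname{Var}L-\min\sum_{i<j}(\tau_i+\tau_j-\tau_{ij})^2,
\end{equation*}
where the minimum is over permitted times. This minimum is zero if the graph has a $k$-clique, and at least $\eta^2$ otherwise. It suffices to solve Problem 1 with $\eps$ a small constant multiple of $\nu^{-6}$.
\end{proof}

\section{Examples}

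Table~\ref{tab:ex} lists the bounds of Theorem~\ref{thm:main} for some common laws of announced lags. For comparison, state space augmentation on the lattice \eqref{eq:chain} has exponent $n+4m+2$ in every row.

\begin{table}[h!]\centering
\begin{tabular}{|l|c|c|}\hline
Law $\mu$ & $d(\mu)$ & Complexity exponent\\ \hline
Any law with an atom & $0$ & $n\le e\le n+4m+4$\\ \hline
Middle-thirds Cantor law, rescaled & $d=\log2/\log3$ & $(1-d)n\le e\le(1-d)n+4m+4$\\ \hline
Square integrable density & $1$ & $e\le4m+5$\\ \hline
Bounded density & $1$ & $e\le4m+4$\\ \hline
\end{tabular}
\caption{Exponents for $n$ units and a bounded number of start-ups.}\label{tab:ex}
\end{table}

The passage from the last row to the first is seen with lags that are uniform on an interval of length $\rho$. Then $\mcM_\infty(N)\le(T/\rho)^n$ for all $N$. However small $\eps$ is, the scheme thus keeps only about $T/\rho$ values of each clock at a time. A factor of this order is necessary. For $N=\lfloor T/\rho\rfloor$ the interval meets at most two cells, so by Proposition~\ref{prop:lower} a) accuracy $\rho/3$ already requires $\frac13(N/12)^n$ evaluations.

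Finally, the tracking problem of~\cite{Per16} satisfies our assumptions on the data with $m=1$ and $\gamma=2$, if its Ornstein--Uhlenbeck process is taken as the state. Suppose that the number of start-ups is limited, and that each dead time has an announced random part with a bounded density. Then, for any number of units and any $\kappa>0$, an $\eps$-optimal control can be run in $O(\eps^{-8-\kappa})$ operations.

\end{document}
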